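# The Exact Critical Penalty and BIC Detection Boundary of the Information-Enriched Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the adaptive Lasso with information enrichment (ALIE) of Arnold and Reinschlüssel classifies a time series as stationary. Their main theorem gives the order of the critical penalty for a fixed root and a regression without lags. We obtain its constant and the limiting selection probability for regressions with $o(T^{1/3})$ lags and roots $\varrho$ with $T(1-\varrho)\to\infty$. The only penalties excluded have exact order $T$ and are described explicitly. For autoregressive errors, we also derive the power function under BIC tuning, uniformly in the root. ALIE has the detection boundary $T(1-\varrho)=2\log T$. When the lag order grows polynomially, OLS weights give a boundary with a strictly larger constant, which serial correlation can make arbitrarily large.

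## 1 Introduction

The adaptive Lasso of Zou (2006) can choose the lags of an augmented Dickey–Fuller (ADF) regression and decide on a unit root in one step. Caner and Knight (2013) pursue this idea with bridge estimators. Kock (2016) proves the oracle property and the consistency of BIC tuning for the adaptive Lasso with OLS weights (AL). He also finds its selection probabilities in first-order autoregressions. Arnold and Reinschlüssel (2024a) multiply the weight of the lagged level by a statistic of Herwartz and Siedenburg (2010), which gives ALIE. Their main result, Theorem 2, shows that ALIE detects a fixed stationary root up to penalties of order $T^2$, against order $T$ for AL. That theorem concerns the regression without lags and is conditional at the critical order. For regressions with lags, they give the order of the first activation knot and argue that the lagged level stays active below it.

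Other contributions let the parameters drift. Arnold and Reinschlüssel (2024b, 2024c) derive and bootstrap the law of the first knot when $T(1-\varrho)$ is fixed. Following Pötscher and Schneider (2009), Reichold and Schneider (2025) find selection probabilities for drifting coefficients in cointegrating regressions of fixed dimension with deterministic penalties. Tao and Yu (2017) study information criteria for unpenalised fits on the explosive side of unity. To our knowledge, it is not known which local alternatives BIC-tuned ALIE detects, or whether it detects more than BIC-tuned AL. Arnold and Reinschlüssel (2024a) anticipate such an advantage and list tuning against local alternatives as an open problem.

We strengthen their main theorem in two steps. Theorem 1 gives the exact critical penalty and the unconditional selection probability. It keeps their assumption on the errors and allows a growing lag order, arbitrary weight exponents and any root with $T(1-\varrho)\to\infty$. Theorem 2 replaces the deterministic penalty by the BIC choice and gives the power functions of ALIE and AL in closed form. Both results need only four moments.

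Section 2 sets out the model, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality of a set, $\|\cdot\|_1$ is the $\ell_1$ norm, and $B$ is the lag operator. $\Phi$ is the standard normal distribution function, and "w.p.a.1" means with probability approaching one. In logarithms and rate expressions, $p$ stands for $\max(p,1)$.

## 2 Adaptive Lasso selection in ADF regressions

We observe $y_{-p},\dots,y_T$, where
$$y_t=\varrho y_{t-1}+u_t,\qquad t>-p .$$
The root $\varrho\in[\underline\varrho,1]$ may depend on $T$, and $\underline\varrho>-1$ is fixed. Put $\theta:=1-\varrho$ and $c:=T\theta$.

**Assumption 1** (Linear process errors). *$u_t=\phi(B)\varepsilon_t$, where $\phi_0=1$, $\sum_jj|\phi_j|<\infty$ and $\phi$ has no zero in the closed unit disc. The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. The pair $(y_{-p},\{\varepsilon_t\}_{t\le-p})$ is independent of later innovations, and $\mathrm Ey_{-p}^2$ is uniformly bounded. The lag order $p\ge0$ satisfies $p^3/T\to0$.*

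Write $a(z)=1/\phi(z)=1-\sum_{j\ge1}a_jz^j$ and $\omega=\sigma\phi(1)$. Then $a(1)>0$, and $\sum_jj|a_j|<\infty$ by Wiener's lemma. The next assumption is used only for BIC tuning.

**Assumption 2** (Sparsity). *$a(z)$ is a polynomial of degree $k\le p$. We write $A_0:=\{j:a_j\ne0\}$.*

Let $(\hat\rho,\hat\delta)$ be the OLS estimator in the regression of $\Delta y_t$ on $y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p}$. For $\gamma_1,\gamma_2>0$, the adaptive Lasso $(\hat\rho_\lambda,\hat\delta_\lambda)$ minimises
$$\sum_{t=1}^T\Big(\Delta y_t-\rho y_{t-1}-\sum_{j=1}^p\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(w^{\gamma_1}|\rho|+\sum_{j=1}^p\frac{|\delta_j|}{|\hat\delta_j|^{\gamma_2}}\Big).\tag{1}$$
The series is classified as stationary if $\hat\rho_\lambda\neq0$. AL uses $w=1/|\hat\rho|$ and ALIE uses $w=J_\alpha/|\hat\rho|$.

To compute $J_\alpha$, draw a fixed number $R$ of random walks $q^{(i)}_t$. They start at zero, have i.i.d. $N(0,\sigma_\nu^2)$ increments, and are independent of each other and of the data. Given a scale estimate $\hat\omega>0$, form
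$$\hat\zeta^{(i)}=\frac{\sum_tq_t^{(i)}y_t}{\hat\omega\sum_t(q_t^{(i)})^2},\qquad i=1,\dots,R.$$
Then $J_\alpha$ is the distance between their empirical $\alpha/2$ and $1-\alpha/2$ quantiles, which we take to be order statistics of different ranks.

Finally, $\lambda_{\rm BIC}$ is any minimiser over $\lambda\ge0$ of $T\log\mathrm{RSS}_\lambda+\mathrm{df}_\lambda\log T$. Here $\mathrm{RSS}_\lambda$ is the residual sum of squares and $\mathrm{df}_\lambda$ is the number of non-zero coefficients.

## 3 Selection probabilities under information enrichment

### 3.1 Limits of the weights

**Assumption 3** (Drifting parameters). *$c\to\infty$, $\varrho\to\varrho_\infty\in(-1,1]$ and $p\to p_\infty\in\{0,1,\dots,\infty\}$.*

Only $c\to\infty$ is a restriction, since the other limits exist along subsequences. Let $g_h$ be the autocovariances of $(1-B)(1-\varrho_\infty B)^{-1}u_t$, read as $u_t$ if $\varrho_\infty=1$. Define
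$$b_j:=\frac{g_0}2+\sum_{h=1}^{j-1}g_h,\qquad v:=\frac1{1+\varrho_\infty}\sum_{h\in\mathbb Z}\varrho_\infty^{|h|}\,\mathrm E(u_0u_h).$$
Let $G=(g_{|i-j|})$, $g=(g_j)$ and $b=(b_j)$, with indices from $1$ to $p_\infty$. For independent standard Brownian motions $W_0,\dots,W_R$, let $J_\infty$ be the inter-quantile range of the variables
$$\int_0^1W_i\,\mathrm dW_0\Big/\int_0^1W_i(x)^2\,\mathrm dx,\qquad i=1,\dots,R.$$
Its distribution function $H$ depends only on $\alpha$ and $R$.

**Lemma 1** (Limits of the weights). *Let Assumptions 1 and 3 hold.*

1. *There are $r\in(0,\infty)$ and a summable sequence $\delta^\circ$ such that $\hat\rho/\theta\xrightarrow p-r$ and $\|\hat\delta-\delta^\circ\|_1\xrightarrow p0$, where $\hat\delta$ is padded with zeros. If $p_\infty=\infty$, then $r=a(1)$ and $\delta_j^\circ=a_j-(1-\varrho_\infty)\sum_{i\ge j}a_i$. Otherwise*
$$r=\frac{g_0/2+b'G^{-1}g}{v-(1-\varrho_\infty)b'G^{-1}b},\qquad\delta^\circ=G^{-1}\big(g+(1-\varrho_\infty)rb\big).$$
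2. *$K_T:=c\,\sigma_\nu\hat\omega J_\alpha/\omega\xrightarrow dJ_\infty$. The function $H$ is continuous and strictly increasing on $[0,\infty)$, with $H(0)=0$.*

*Proof.* Given in the Appendix.

Thus $J_\alpha$ has exact order $1/c$ when $\hat\omega$ has a positive limit.

### 3.2 The critical penalty

With lags in the regression, the score of $y_{t-1}$ depends on how strongly they are shrunk. For $\ell\in(0,\infty)$, let $\delta(\ell)$ be the unique minimiser of
$$\delta'G\delta-2g'\delta+2\ell\sum_j|\delta_j|/|\delta_j^\circ|^{\gamma_2}\tag2$$
over vectors supported on the finite set $\{j:g_0|\delta^\circ_j|^{\gamma_2}\ge\ell/2\}$. The limiting score is
$$s(\ell):=-g_0/2-b'\delta(\ell),\qquad s(0):=-rv,\qquad s(\infty):=-g_0/2 .$$
It is non-zero at $0$, at $\infty$ and for all large $\ell$. For $p=0$ it equals $-g_0/2$ everywhere.

**Theorem 1** (Critical penalty). *Let Assumptions 1 and 3 hold, let $\gamma_1,\gamma_2>0$, and suppose that $\hat\omega\xrightarrow p\bar\omega\in(0,\infty)$. Let $\lambda>0$ be deterministic with $\lambda/T\to\ell\in[0,\infty]$ and $s(\ell)\ne0$. Put*
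$$\Lambda_T:=T\,|s(\ell)|\Big(\frac{r\sigma_\nu\bar\omega}{\omega}\,T(1-\varrho)^2\Big)^{\gamma_1}.$$
*Then, w.p.a.1, ALIE has $\hat\rho_\lambda\neq0$ if and only if $K_T<(\Lambda_T/\lambda)^{1/\gamma_1}$. Consequently,*
$$\mathrm P(\hat\rho_\lambda\ne0)-H\big((\Lambda_T/\lambda)^{1/\gamma_1}\big)\to0 .$$

*Proof.* Given in the Appendix.

**Corollary 1** (Fixed roots). *In Theorem 1, let $\varrho<1$ be fixed, $\gamma_1=1$ and $\lambda/T^2\to\bar\lambda\in[0,\infty]$. Then*
$$\mathrm P(\hat\rho_\lambda=0)\to1-H\Big(\frac{g_0\,r\,\sigma_\nu\bar\omega\,(1-\varrho)^2}{2\omega\bar\lambda}\Big).$$

For $p=0$, the values $\bar\lambda=0$ and $\bar\lambda=\infty$ give parts 1 and 3 of Theorem 2 in Arnold and Reinschlüssel (2024a). Their cases 2(a) and 2(c) are the two sides of our inequality for $K_T$, and their case 2(b) has limiting probability zero. The corollary supplies the unconditional limit, which lies strictly between zero and one for $0<\bar\lambda<\infty$.

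For drifting roots and $\gamma_1=1$, the critical penalty has order $c^2$, however slowly $c$ diverges. The order $T^2$ is the extreme case. The constant involves $s(0)$ if $c=o(\sqrt T)$ and $s(\infty)$ if $c/\sqrt T\to\infty$.

**Remark 1.** The function $s$ can vanish. Take $u_t=.19u_{t-1}-.9u_{t-2}+\varepsilon_t$, $p=2$, $\gamma_2=1$ and $\varrho_\infty=1$. Then $g=g_0(.1,-.881)'$, $b=g_0(.5,.6)'$ and $\delta^\circ=(.19,-.9)'$. For $\ell=g_0x$ with $.04\le x\le.05$, the first-order conditions of (2) give $\delta(\ell)=(0,-.881+x/.9)'$. Hence $s(\ell)=g_0(.0286-2x/3)$, which changes sign at $x=.0429$.

By continuity, $s(.04g_0)>0$ also holds for fixed $\varrho$ close to one. The sample score in (A6) below is continuous in $\lambda$, so w.p.a.1 it has a zero at a penalty of order $T$. Around this zero $y_{t-1}$ is inactive, although it is active at $\lambda=MT$ for large $M$. The perpetual activation result in Theorem 3 of Arnold and Reinschlüssel (2024a) therefore cannot be read as excluding deactivation knots.

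### 3.3 Power under BIC tuning

Define
$$\kappa:=\Big(\sum_{j\ge0}\phi_j^2\Big)^{1/2}\Big(1+\sum_{j\ge1}a_j^2\Big)^{1/2},\qquad h_T:=\frac{\log T+\sqrt{\log^2T+4(1+\kappa)^2\log^2p}}2 .$$
We have $\kappa\ge1$, with equality only for white noise.

**Theorem 2** (Uniform power functions). *Let Assumptions 1 and 2 hold and let $\gamma_1=\gamma_2=1$. Suppose that $\hat\omega+1/\hat\omega=O_p(1)$ along every sequence of roots with $c\le T^{2/5}$.*

1. *For ALIE,*
$$\sup_{\varrho\in[\underline\varrho,1]}\Big|\mathrm P(\hat\rho_{\lambda_{\rm BIC}}\ne0)-\Phi\big(\sqrt{2c}-2\sqrt{\log T}\big)\Big|\to0 .$$
*The same power function applies when BIC is minimised over the OLS fits of all $2^{p+1}$ submodels.*
2. *For AL,*
$$\sup_{\varrho\in[\underline\varrho,1]}\Big|\mathrm P(\hat\rho_{\lambda_{\rm BIC}}\ne0)-\Phi\big(\sqrt{2c}-2\sqrt{h_T}\big)\Big|\to0 .$$
3. *Both estimators select the lag set $A_0$ w.p.a.1, uniformly in $0\le c\le T^{2/5}$.*

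*Proof.* Given in the Appendix.

**Corollary 2** (Detection boundaries). *In Theorem 2, let $\log p/\log T\to\varpi$ and $c/\log T\to x$. The probability of detecting stationarity tends to zero for $x<x^*$ and to one for $x>x^*$, where*
$$x^*_{\rm ALIE}=2,\qquad x^*_{\rm AL}=1+\sqrt{1+4(1+\kappa)^2\varpi^2}.$$

For $\varpi>0$ there is thus an interval of alternatives on which ALIE has limiting power one and AL has limiting power zero. The usual rule $p=\lfloor12(T/100)^{1/4}\rfloor$ gives $x^*_{\rm AL}=1+\sqrt2$ under white noise. For AR(1) errors, $\kappa^2=(1+a_1^2)/(1-a_1^2)$, so $x^*_{\rm AL}$ is unbounded as $|a_1|\to1$.

The gap is caused by shrinkage. Excluding the irrelevant lags requires a penalty of about $(1+\kappa)\log p$. Near the boundary, this penalty costs AL a fixed share of the fit gained from $y_{t-1}$. For ALIE the cost vanishes, because $J_\alpha$ has order $1/c$.

**Remark 2.** Theorem 2 compares the procedures as BIC tunes them. It does not compare them at equal false activation rates, both of which tend to zero.

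**Remark 3.** Table 1 of Arnold and Reinschlüssel (2024a) covers $\varrho=.95$ and $T=100,150,250,500$. It reports activation rates of .17, .28, .56 and .96 for ALIE, where part 1 gives .13, .27, .62 and .98. For AL it reports .12, .21, .41 and .89, where part 2 gives .01, .03, .17 and .77. The limit theory therefore overstates the gap at these sample sizes.

## 4 Conclusion

With the usual exponent, the critical penalty of ALIE is an explicit multiple of $T^2(1-\varrho)^2$, and the transition is described by a single distribution function. Under BIC tuning, information enrichment removes the shrinkage cost of the lagged level. One Lasso path then has the same limiting power as an exhaustive search.

Some questions remain open. Theorem 1 says nothing at zeros of $s$, where a second-order analysis is needed. Theorem 2 is restricted to errors of finite autoregressive order. Neither result covers deterministic terms.

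## Appendix: Proofs

We first prove Lemma 2 on the design, followed by Lemma 1 and Theorem 1. Lemmas 3 and 4 then prepare the proof of Theorem 2. The corollaries follow by substitution.

**Symbols.** $C$ is a generic constant, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. On $\mathbb R^T$, put $\langle x,x_*\rangle=x'x_*/T$ and $\|x\|_T=|x|/\sqrt T$. For $0\le j\le p$ let
$$Y_j=(y_{t-j-1})_{t=1}^T,\qquad U_j=(u_{t-j})_{t=1}^T,\qquad X_j=(\Delta y_{t-j})_{t=1}^T=U_j-\theta Y_j .$$
Put $Y=Y_0$, $D=X_0$, $X=(X_1,\dots,X_p)$, $U=(U_1,\dots,U_p)$ and $Z=(\sqrt\theta\,Y_p,U)$. Further, $\hat b_j=\langle Y,X_j\rangle$, $\hat G=(\langle X_i,X_j\rangle)_{0\le i,j\le p}$ and $\Gamma=\mathrm EU'U/T$. The spectral density of $u_t$ is bounded above and away from zero, and so are the eigenvalues of $\Gamma$.

We use three elementary facts. First, with $\bar\theta=\max(\theta,1/T)$,
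$$\max_{-p\le t\le T}\mathrm Ey_t^2\le C/\bar\theta,\qquad\text{so}\qquad\max_j\|Y_j\|_T^2=O_p(1/\bar\theta).\tag{A1}$$
Second, let $x_t$ and $x_t^*$ be stationary linear processes in $\varepsilon_t$ with coefficient sequences $\psi$ and $\psi^*$. Then
$$\mathrm{Var}\langle x,x^*\rangle\le C\|\psi\|_1^2|\psi^*|^2/T.\tag{A2}$$
Indeed, $\sum_tx_tx_t^*$ is a quadratic form in the innovations whose matrix has Frobenius norm at most $\|\psi\|_1\sqrt T|\psi^*|$. Third, repeated substitution of $Y_{j-1}=\varrho Y_j+U_j$ gives, for $x\in\mathbb R$ and $d\in\mathbb R^p$,
$$xY+Xd=mY_p+Uf,\qquad f_j=d_j+x-\theta\sum_{i<j}f_i,\qquad m=x-\theta\sum_{i\le p}f_i.\tag{A3}$$
The map $(x,d)\mapsto(m,f)$ is a bijection.

For $\theta>0$ let $\bar y_t=\sum_{i\ge0}\varrho^iu_{t-i}$. Its coefficient sequence has $\ell_1$ norm at most $C/\theta$ and Euclidean norm at most $C/\sqrt\theta$. Let $g_{h,T}$ be the autocovariances of $\Delta\bar y_t$. Define $b_{j,T}$ and $G_T=(g_{|i-j|,T})_{0\le i,j\le p}$ from them. Since $\Delta\bar y_t=u_t-\theta\bar y_{t-1}$ and $|\mathrm E\bar y_su_t|\le C$,
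$$\sum_h|g_{h,T}|\le C,\qquad\sup_h|g_{h,T}-\mathrm Eu_0u_h|\le C\theta.\tag{A4}$$
Under Assumption 3, $g_{h,T}\to g_h$ and $\theta\,\mathrm E\bar y_t^2\to v$.

**Lemma 2** (Design). *Let Assumptions 1 and 3 hold.*

1. *$Z'Z/T=\Sigma+E_1+E_2$, where $\Sigma$ is deterministic with eigenvalues in $[1/C,C]$. The only non-zero entry of $E_1$ is the first diagonal entry, which is $o_p(1)$, and $\|E_2\|=O_p(p/\sqrt T)$. Moreover, $\theta\|Y\|_T^2\xrightarrow pv$.*
2. *$\|\hat G-G_T\|_F=O_p(p/\sqrt T)$.*
3. *$\max_{1\le j\le p}|\hat b_j-b_{j,T}|\xrightarrow p0$ and $\langle Y,D\rangle\xrightarrow p-g_0/2$.*

**Proof.** Let $\Sigma$ be the covariance matrix of $(\sqrt\theta\,\bar y_{t-p-1},u_{t-1},\dots,u_{t-p})$. As filters of $u_t$, these variables have orthogonal coefficient sequences with squared norms $1/(2-\theta),1,\dots,1$. This gives the eigenvalue bounds.

For the stationary process, (A2) bounds the variance of the first diagonal entry of $Z'Z/T$, and of $\theta\|Y\|_T^2$, by $C/c$. It bounds the variances of the other entries, and of the entries of $\hat G$, by $C/T$.

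Now $y_t-\bar y_t=\varrho^{t+p}\chi$ with $\chi=O_p(\theta^{-1/2})$. This adds $Z^\dagger=(\sqrt\theta\chi\varrho^{t-1})_{t=1}^T$ to the first column of $Z$, where
$$\|Z^\dagger\|_T=O_p(c^{-1/2}),\qquad|U'Z^\dagger|/T=O_p\big(\sqrt{p/(cT)}\big).$$
It changes each $X_j$ by $O_p(T^{-1/2})$ in $\|\cdot\|_T$, uniformly in $j$. Parts 1 and 2 follow.

Telescoping gives
$$\hat b_j=\tfrac12\hat G_{jj}+\sum_{i=1}^{j-1}\hat G_{ij}+\frac{y_{T-j}^2-y_{-j}^2}{2T},\qquad\langle Y,D\rangle=-\tfrac12\hat G_{00}+\frac{y_T^2-y_0^2}{2T}.\tag{A5}$$
We have $\max_j|y_{T-j}|\le|y_{T-p}|+\sum_{i<p}|u_{T-i}|$, and similarly at the start of the sample. So the boundary terms are uniformly $O_p(1/(T\bar\theta)+p^2/T)$. The remaining error in $\hat b_j$ is at most $\sqrt p\,\|\hat G-G_T\|_F=o_p(1)$. ∎

**Proof of Lemma 1.**

*Population coefficients.* Let $(m,f)$ be the coefficients of the projection of $u_t$ on $(\bar y_{t-p-1},u_{t-1},\dots,u_{t-p})$. By (A3) and $D=U_0-\theta Y$, the population ADF coefficients are
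$$\rho_p=-\theta+m+\theta\sum_if_i,\qquad\delta_{p,j}=f_j-m-\theta\sum_{i\ge j}f_i .$$
The same relations link the OLS estimates.

We use the inequality of Baxter (1963): for summable autocovariances and a positive spectral density, $\|\Gamma^{-1}x\|_1\le C\|x\|_1$ uniformly in $p$. Let $\bar a_p=\sum_{j>p}|a_j|$ and $a=(a_1,\dots,a_p)'$. Then $(m,f-a)$ are the projection coefficients of $\sum_{j>p}a_ju_{t-j}$.

By Baxter's inequality, the residual of this variable on $u_{t-1},\dots,u_{t-p}$ is a filter of $u_t$ with $\ell_1$ norm at most $C\bar a_p$. Its covariance with $\bar y_{t-p-1}$ is therefore at most $C\bar a_p$ in modulus. The residual of $\bar y_{t-p-1}$ has variance at least $1/(C\theta)$, by the bounds on $\Sigma$. Hence $|m|\le C\theta\bar a_p$. The covariances of $\bar y_{t-p-1}$ with the $u_{t-j}$ have $\ell_1$ norm at most $C/\theta$, so Baxter's inequality also gives $\|f-a\|_1\le C\bar a_p$.

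If $p\to\infty$, then $p\bar a_p\to0$. Thus $\rho_p/\theta\to-a(1)$ and $\|\delta_p-\delta^\circ\|_1\to0$.

If $p$ is fixed, partitioned regression gives the stated limits. The denominator of $r$ equals $\omega^2/2$ if $\varrho_\infty=1$. Otherwise it is a positive multiple of a residual variance. For the numerator, let $\pi$ be the order-$p$ prediction error polynomial of $\Delta\bar y_t$. Stationarity gives
$$\mathrm E[\pi(B)\bar y_{t-1}\cdot\pi(B)\Delta\bar y_t]=-\tfrac12\mathrm{Var}(\pi(B)\Delta\bar y_t).$$
The difference $\pi(B)\bar y_{t-1}-\pi(1)\bar y_{t-1}$ is a combination of the $p$ lagged differences, so it is orthogonal to $\pi(B)\Delta\bar y_t$. In the limit,
$$\pi(1)(g_0/2+b'G^{-1}g)=\tfrac12(g_0-g'G^{-1}g)>0 .$$
A Yule–Walker polynomial has no zero in the closed unit disc, so $\pi(1)>0$. Hence $r>0$.

*Sampling error.* Put $\beta=(m/\sqrt\theta,f')'$ and let $\hat\beta$ be its OLS estimate. The population residual has coefficients bounded in $\ell_1$. By (A2), the stationary version $\xi$ of $Z'(U_0-Z\beta)/T$ has mean zero and $\mathrm{Var}(x'\xi)\le C|x|^2/T$ for all $x$.

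The initial value changes this vector by $O_p(T^{-1/2})$. This follows from $|m|/\sqrt\theta\le C\sqrt\theta$, the bounds on $Z^\dagger$, and the fact that the inner product of $Z^\dagger$ with the population residual is $O_p((cT)^{-1/2})$. Lemma 2 now gives $|\hat\beta-\beta|=O_p(\sqrt{p/T})$ and, since $p^3=o(T)$,
$$\hat\beta-\beta=\Sigma^{-1}\xi-\Sigma^{-1}E_1(\hat\beta-\beta)+O_p(T^{-1/2}).$$
The first row shows that the first coordinate of $\hat\beta-\beta$ is $O_p(T^{-1/2})$. Hence $\hat\beta-\beta=\Sigma^{-1}\xi+O_p(T^{-1/2})$ in Euclidean norm.

The error $\hat\rho-\rho_p$ is a linear functional of $\hat\beta-\beta$ with norm at most $\sqrt\theta+\theta\sqrt p$. So it is $\theta\,O_p(c^{-1/2}+\sqrt{p/T})=o_p(\theta)$. Each $\hat\delta_j-\delta_{p,j}$ is a functional with norm at most $C\sqrt p$. Summing first absolute moments of the leading terms gives $\|\hat\delta-\delta_p\|_1=O_p(p^{3/2}/\sqrt T)=o_p(1)$. This proves part 1.

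*The range statistic.* For a simulated walk $q_t$ with increments $\nu_t$, summation by parts gives
$$\theta\sum_tq_ty_t=\sum_s\nu_s\sum_{t\ge s}u_t-\varrho\sum_s\nu_s(y_T-y_{s-1}).$$
By (A1), the last sum has variance at most $CT/\theta=o(T^2)$. The process $T^{-1/2}\sum_{t\le Tx}u_t$ converges weakly to $\omega W_0(x)$ (Phillips and Solo, 1992). Represent the Gaussian $\nu_s$ as scaled increments of $W_i$. By Skorokhod representation and the Itô isometry, the first sum divided by $T$ converges to
$$\sigma_\nu\omega\int_0^1(W_0(1)-W_0)\,\mathrm dW_i=\sigma_\nu\omega\int_0^1W_i\,\mathrm dW_0 .$$
The convergence is joint in $i$ and joint with $T^{-2}\sum_tq_t^2\to\sigma_\nu^2\int W_i^2$. Thus $K_T\xrightarrow dJ_\infty$.

The paths $W_1,\dots,W_R$ are almost surely linearly independent. Given them, the $R$ limits form a non-degenerate Gaussian vector. This gives the properties of $H$. ∎

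**Proof of Theorem 1.** Let $\tilde\delta$ minimise (1) subject to $\rho=0$. The design has full rank w.p.a.1, and then the Karush–Kuhn–Tucker (KKT) conditions give
$$\hat\rho_\lambda\ne0\iff|S(\lambda)|>\lambda w^{\gamma_1}/T,\qquad S(\lambda):=\langle Y,D\rangle-\hat b'\tilde\delta.\tag{A6}$$
Suppose that $S(\lambda)\xrightarrow ps(\ell)\neq0$. By Lemma 1, (A6) then reads $K_T<(\Lambda_T/\lambda)^{1/\gamma_1}(1+o_p(1))$. The theorem follows because $J_\infty$ is positive and has no atoms. Passing to subsequences, we distinguish three cases.

*Case 1: $\ell>0$.* The restricted residual has norm at most $\|D\|_T$. So $\tilde\delta_j\ne0$ requires $\lambda/T\le|\hat\delta_j|^{\gamma_2}\|X_j\|_T\|D\|_T$, and $\max_j\|X_j\|_T\|D\|_T\xrightarrow pg_0$.

If $\ell=\infty$, then $\tilde\delta=0$ w.p.a.1. If $\ell<\infty$, then w.p.a.1 $\tilde\delta$ is supported on the finite set used in (2). There the objective, centred and divided by $T$, converges to the strictly convex function (2). Hence $\tilde\delta\xrightarrow p\delta(\ell)$. In both situations $S(\lambda)\xrightarrow ps(\ell)$.

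*Preparation for $\ell=0$.* Put $\tau=(\lambda/T)^{1/(1+\gamma_2)}\to0$ and $\mathcal K=\{j:|\hat\delta_j|>\tau\}$. Let $\delta^\tau$ equal $\hat\delta$ on $\mathcal K$ and zero elsewhere. Write
$$\mathrm{pen}(\delta)=2\tau^{1+\gamma_2}\sum_j|\delta_j||\hat\delta_j|^{-\gamma_2},\qquad d=\tilde\delta-\hat\delta .$$
Convergence of $\hat\delta$ in $\ell_1$ implies $\sum_j\min(|\hat\delta_j|,\sqrt\tau)=o_p(1)$. Also,
$$\mathrm{pen}(\delta^\tau)/(2\tau)\le\sum_j\min(|\hat\delta_j|,\sqrt\tau)+\tau^{\gamma_2/2}\|\hat\delta\|_1 .$$
Therefore
$$\tau|\mathcal K|+\sum_{j\notin\mathcal K}|\hat\delta_j|=o_p(1),\qquad|\delta^\tau-\hat\delta|^2+\mathrm{pen}(\delta^\tau)=o_p(\tau).\tag{A7}$$
Since $\mathrm{pen}(\delta)\ge2\tau\sum_{j\notin\mathcal K}|\delta_j|$, the bound $\mathrm{pen}(\tilde\delta)=o_p(\tau)$ implies
$$\sum_{j\notin\mathcal K}|d_j|=o_p(1),\qquad\|d\|_1\le o_p(\tau^{-1/2})|d|+o_p(1).\tag{A8}$$
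Finally, $U_j=X_j+\theta Y_j$ and (A1) give, uniformly in $x\in\mathbb R^p$,
$$|x|\le O_p(1)\big(\|Xx\|_T+\sqrt\theta\,\|x\|_1\big).\tag{A9}$$

*Case 2: $\ell=0$ and $\theta p\to0$.* By (A9), $\|(X'X/T)^{-1}\|=O_p(1)$. The OLS coefficient of $D$ on $X$ alone is $\hat\delta+\hat\rho(X'X/T)^{-1}\hat b$. It differs from $\hat\delta$ by $O_p(\theta\sqrt p)=o_p(\sqrt\theta)$. Comparing the restricted objective at $\tilde\delta$ and $\delta^\tau$ gives
$$|d|^2+\mathrm{pen}(\tilde\delta)=o_p(\tau+\theta).$$
If $\tau>\theta$, then $\|d\|_1=o_p(1)$ by (A8). If $\tau\le\theta$, then $\|d\|_1^2\le p|d|^2=o_p(1)$. The OLS normal equation for $Y$ now yields
$$S(\lambda)=\hat\rho\|Y\|_T^2-\hat b'd\xrightarrow p-rv=s(0).\tag{A10}$$

*Case 3: $\ell=0$ and $\theta p$ is bounded away from zero.* Here $T\theta^2\to\infty$, so $w=o_p(1)$ and $\Lambda_T/\lambda\to\infty$. We must show that $\mathrm P(\hat\rho_\lambda=0)\to0$. All bounds below hold on the event $\{\hat\rho_\lambda=0\}$, where $(0,\tilde\delta)$ minimises (1). Put $F=-\hat\rho Y+Xd$. Comparison with $(\hat\rho,\delta^\tau)$ gives
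$$\|F\|_T^2+\mathrm{pen}(\tilde\delta)=o_p(\tau),$$
so (A8) applies.

Suppose that $\tau>\theta$. Then $\|Xd\|_T\le\|F\|_T+O_p(\sqrt\theta)=O_p(\sqrt\tau)$. By (A8) and (A9), $\|d\|_1\le o_p(1)(1+\|d\|_1)$. Thus $\|d\|_1=o_p(1)$ and (A10) holds. This contradicts $|S(\lambda)|\le\lambda w^{\gamma_1}/T=o_p(1)$.

Suppose that $\tau\le\theta$. Write $F=mY_p+Uf$ as in (A3). For $j>p$ set $d_j=0$ and $f_j=m\varrho^{j-p-1}$. Then $\sum_{j\ge1}f_j^2=o_p(\tau)$ by Lemma 2, and
$$-\hat\rho=f_j-d_j+\theta\sum_{i<j}f_i\qquad\text{for all }j\ge1 .$$
Average this over the indices $j\le\lceil1/\tau\rceil$ outside $\mathcal K$. By (A7), there are at least $1/(2\tau)$ of them w.p.a.1. The Cauchy–Schwarz inequality and (A8) give $|\hat\rho|=o_p(\tau)+o_p(\tau)+o_p(\theta)=o_p(\theta)$. This contradicts Lemma 1.

In both situations the event $\{\hat\rho_\lambda=0\}$ has vanishing probability. ∎

From now on Assumptions 1 and 2 hold. We take $\sigma=1$, since rescaling the data only reparametrises the path. Put $L=\log T$, $\mu=(1+\kappa)\log p$ and $n=U'\varepsilon/\sqrt T$. Define
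$$V=\Gamma^{-1}n,\qquad N_j=n_j-\Gamma_{jA_0}\Gamma_{A_0A_0}^{-1}n_{A_0},\qquad q(A)=n_A'\Gamma_{AA}^{-1}n_A .$$

**Lemma 3** (Irrelevant lags). *The following hold w.p.a.1.*

1. *$q(A)-q(A_0)\le\frac34|A\setminus A_0|L$ for all $A\supseteq A_0$.*
2. *$|V_jN_j|\le\mu+L^{1/4}$ and $|V_j|+|N_j|\le C\sqrt L$ for all $j\notin A_0$.*
3. *If $\log p\ge L^{1/4}$, at least $L^2/2$ indices $j\notin A_0$ satisfy $V_jN_j\ge\mu-L^{1/4}$.*

**Proof.** Write $z=\Gamma^{-1/2}n=\sum_t\mathbf d_t\varepsilon_t$, where $\mathbf d_t=\Gamma^{-1/2}(u_{t-1},\dots,u_{t-p})'/\sqrt T$. Let $\eta=T^{-1/8}$. Let $\mathcal E$ be the event that $\sum_t\mathbf d_t\mathbf d_t'$ and $\sum_t\varepsilon_t^2\mathbf d_t\mathbf d_t'$ are both within $\eta$ of $I$ in operator norm. By (A2) and the orthogonality of martingale differences, their mean squared Frobenius errors are $O(p^2/T)$. So $\mathrm P(\mathcal E)\to1$.

Following Delyon (2009), we use $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$. Successive conditioning shows that $\exp\{\mathbf x'z-\sum_t(\mathbf x'\mathbf d_t)^2(\varepsilon_t^2+2)/6\}$ has mean at most one. Hence $\mathrm E[e^{\mathbf x'z}1_{\mathcal E}]\le e^{(1+\eta)|\mathbf x|^2/2}$. Let $\Pi$ be an orthogonal projection of rank at most $d$. Integrating over $\mathbf x\sim N(0,\vartheta\Pi)$ and applying Markov's inequality gives
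$$\mathrm P(|\Pi z|^2>x,\ \mathcal E)\le\big(1-\vartheta(1+\eta)\big)^{-d/2}e^{-\vartheta x/2},\qquad0<\vartheta(1+\eta)<1.\tag{A11}$$

*Part 1.* We have $q(A)-q(A_0)=|\Pi z|^2$ for a projection of rank $d=|A\setminus A_0|$. Take $\vartheta=14/15$. A union bound shows that the failure probability is at most $\sum_{d\ge1}(CpT^{-.35})^d+o(1)\to0$.

*Part 2.* This is clear for bounded $p$, so let $p\to\infty$. Write $V_j=\mathbf v_j'z$ and $N_j=\mathbf w_j'z$ for $j\notin A_0$. The matrices with columns $\mathbf v_j$ and $\mathbf w_j$ have bounded operator norms, and $\mathbf v_j'\mathbf w_j=1$.

The quantity $|\mathbf v_j|^2=(\Gamma^{-1})_{jj}$ is the reciprocal of an interpolation error variance. It is therefore at most $1+\sum_ia_i^2$, with equality for $k<j\le p-k$. Also $|\mathbf w_j|^2\le\sum_i\phi_i^2$, and the difference decays geometrically in $j$. So $\kappa_j:=|\mathbf v_j||\mathbf w_j|\le\kappa$, and $\kappa-\kappa_j$ is exponentially small in $p$ for $p/2\le j\le p-k$.

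The quadratic form $z\mapsto V_jN_j$ has eigenvalues $(1\pm\kappa_j)/2$, and its other eigenvalues are zero. Let $\Pi_j$ project on the span of $\mathbf v_j$ and $\mathbf w_j$. With $\vartheta(1+\eta)=1-1/\log p$, (A11) gives
$$\max_j|\Pi_jz|^2\le2\log p+4\log\log p\qquad\text{w.p.a.1}.\tag{A12}$$
Part 2 follows.

*Part 3.* Let $\mathbf e_j$ be the unit vector in the direction $\mathbf v_j/|\mathbf v_j|+\mathbf w_j/|\mathbf w_j|$. It is the leading eigenvector of the quadratic form. Split $[p/2,p-k]$ into $\lceil L^2\rceil$ blocks with at least $p/(4L^2)$ indices each. Put $x=\sqrt{2\log p}-(\log p)^{-1/3}$. We claim that, uniformly over blocks $\mathcal I$,
$$\mathrm P\Big(\max_{j\in\mathcal I}\mathbf e_j'z\le x\Big)\to0.\tag{A13}$$
Given this, Markov's inequality shows that w.p.a.1 at least half of the blocks contain an index with $\mathbf e_j'z>x$. For such an index, (A12) gives
$$V_jN_j\ge\tfrac{1+\kappa_j}2(\mathbf e_j'z)^2-\kappa\big(|\Pi_jz|^2-(\mathbf e_j'z)^2\big)\ge\mu-C(\log p)^{1/6},$$
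which proves part 3.

To prove (A13), first consider an independent vector $\mathcal G\sim N(0,I)$. The matrix with columns $\mathbf e_j$ has bounded norm. So for each $j$, at most $C\log^2p$ indices $i$ have $|\mathbf e_i'\mathbf e_j|>1/\log p$. A greedy choice gives a subset of $\mathcal I$ with pairwise correlations at most $1/\log p$. Since $L\le\log^4p$, its size is at least $p/(\log p)^C$.

By the inequality of Slepian (1962), raising the correlations of standard normal variables makes their maximum stochastically smaller. Comparison with the equicorrelated case gives
$$\max_{j\in\mathcal I}\mathbf e_j'\mathcal G\ge\sqrt{2\log p}-O_p\big(\log\log p/\sqrt{\log p}\big).\tag{A14}$$

We transfer this to $z$ by Lindeberg's method with a smoothed maximum; see Chernozhukov et al. (2013) and, for martingales, Belloni and Oliveira (2018). Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. Put
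$$\Psi(\zeta)=\psi\Big(L^{-1}\log\sum_{j\in\mathcal I}e^{L^2\mathbf e_j'\zeta}-Lx\Big).$$
Its third derivative in direction $\mathbf d$ is bounded by $CL^5\max_j|\mathbf e_j'\mathbf d|^3$.

Let $\tilde{\mathbf d}_t=\mathbf d_t$ if $\sum_{s\le t}\mathbf d_s\mathbf d_s'\preceq(1+\eta)I$, and $\tilde{\mathbf d}_t=0$ otherwise. Define
$$\mathcal R_t=(1+\eta)I-\sum_{s\le t}\tilde{\mathbf d}_s\tilde{\mathbf d}_s',\qquad\zeta_t=\sum_{s\le t}\tilde{\mathbf d}_s\varepsilon_s+\mathcal R_t^{1/2}\mathcal G .$$
Given the innovations before $t$, the vector $\zeta_{t-1}$ has the law of $\zeta_t$ with $\varepsilon_t$ replaced by a standard normal variable. Taylor expansion and $\mathrm E(\mathbf e_j'\mathbf d_t)^4\le C/T^2$ give
$$|\mathrm E\Psi(\zeta_T)-\mathrm E\Psi(\zeta_0)|\le CL^5\sum_t\mathrm E\max_j|\mathbf e_j'\mathbf d_t|^3\le CL^5p^{3/4}T^{-1/2}\to0 .$$
On $\mathcal E$ we have $\zeta_T-z=\mathcal R_T^{1/2}\mathcal G$ and $\|\mathcal R_T\|\le2\eta$. So $\max_j|\mathbf e_j'(\zeta_T-z)|\le1/L$ w.p.a.1. The probability in (A13) is therefore at most
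$$\mathrm P\Big(\sqrt{1+\eta}\max_{j\in\mathcal I}\mathbf e_j'\mathcal G\le x+3/L\Big)+o(1),$$
which tends to zero by (A14). None of these bounds depends on the block. ∎

For a lag set $A$, let $P_A$ project on the span of $\{X_j:j\in A\}$. Put $M_A=I-P_A$ and $\mathrm{RSS}(A)=|M_AD|^2$. The symbol $A^+$ indicates that $Y$ is included as well. We abbreviate $P_0=P_{A_0}$ and $M_0=M_{A_0}$, and put
$$Q=\mathrm{RSS}(A_0)-\mathrm{RSS}(A_0^+),\qquad\tilde Q=\hat\rho^2|Y|^2 .$$

**Lemma 4** (Least squares near unity). *Let $c\le T^{2/5}$ and $\hat\omega+1/\hat\omega=O_p(1)$.*

1. *$\bar\theta\|Y\|_T^2$, $(1+c)J_\alpha$ and their reciprocals are $O_p(1)$. Moreover, $\max_j|\hat b_j|=O_p(1)$ and $\|X'X/T-\Gamma\|=o_p(p^{-1/2})$.*
2. *$Q=O_p(1+c)$ and $\tilde Q^{1/2}-Q^{1/2}=O_p(T^{-1/10}\sqrt{1+c})$. If $c\to\infty$, then $\sqrt Q-\sqrt{c/2}\xrightarrow dN(0,1/4)$.*
3. *$|\sqrt T(\hat\delta-a)-V|=o_p(1)$ and $\max_{j\notin A_0}|X_j'M_0D/\sqrt T-N_j|=o_p(1)$.*
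4. *$\mathrm{RSS}(A_0)=T+O_p(\sqrt T)$. W.p.a.1, for all $A\supseteq A_0$, both $\mathrm{RSS}(A_0)-\mathrm{RSS}(A)$ and $\mathrm{RSS}(A_0^+)-\mathrm{RSS}(A^+)$ are at most $.8|A\setminus A_0|L$.*

**Proof.** We may assume that $c$ and $p$ converge, possibly to infinity. Note that $\sqrt T\bar\theta\le T^{-1/10}$ and $p^{3/2}\bar\theta\to0$.

*Part 1.* For $c\to\infty$, use Lemmas 1 and 2 and (A4). For bounded $c$, the process $T^{-1/2}y_{\lfloor Tx\rfloor}$ converges weakly to a non-degenerate Ornstein–Uhlenbeck process or Brownian motion $\mathcal Y$ (Phillips, 1987). This gives the claim on $Y$. It also gives $\sigma_\nu\hat\omega\hat\zeta^{(i)}\xrightarrow d\int W_i\mathcal Y/\int W_i^2$, jointly in $i$.

Given $\mathcal Y$, these limits are i.i.d. They have no atoms, because $\int W_i\mathcal Y-x\int W_i^2$ is a non-constant polynomial in some Karhunen–Loève coordinate of $W_i$. So $\hat\omega J_\alpha$ has a positive limit. Finally, (A1) and (A2) give $\|X'X/T-\Gamma\|_F=O_p(p/\sqrt T)$, and (A5) then bounds $\hat b$.

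Part 1 implies that, uniformly in $A$,
$$|P_AY|^2=O_p(T|A|)=O_p(p\bar\theta)|Y|^2.\tag{A15}$$
By (A3),
$$D=\rho^\star Y+X\delta^\star+\varepsilon,\qquad\rho^\star=-\theta a(1),\qquad\delta^\star_j=a_j-\theta\sum_{i\ge j}a_i .$$
Hence
$$D=\rho^\star Y+Xa+\varepsilon+\varepsilon^\dagger,\qquad|\varepsilon^\dagger|=O_p(T^{-1/10}).\tag{A16}$$
Second moments of martingales give $Y'\varepsilon=O_p(|Y|)$, $|n|=O_p(\sqrt p)$ and $|X'\varepsilon/\sqrt T-n|=O_p(\sqrt{p\bar\theta})=o_p(1)$.

*Part 2.* Let $t_T=\rho^\star|Y|+Y'\varepsilon/|Y|$. Partitioned regression with (A15) and (A16) gives
$$\sqrt Q=|t_T|+O_p(T^{-1/10}),\qquad\hat\rho|Y|=t_T+O_p(p\bar\theta^{1/2}).\tag{A17}$$
This proves the first two claims.

Now let $c\to\infty$. The following calculation is in the manner of Phillips and Magdalinos (2007). The series $\tilde y_t=a(B)y_t$ satisfies $\tilde y_t=\varrho\tilde y_{t-1}+\varepsilon_t$. The vector $\tilde Y=(\tilde y_{t-1})_{t=1}^T$ satisfies $|\tilde Y-a(1)Y|=O_p(\sqrt T)$. So $t_T=-x+\xi+o_p(1)$, where $x=\theta|\tilde Y|$ and $\xi=\tilde Y'\varepsilon/|\tilde Y|$. Squaring the recursion and summing gives
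$$\tilde y_T^2-\tilde y_0^2=-\theta(2-\theta)|\tilde Y|^2+2\varrho\tilde Y'\varepsilon+|\varepsilon|^2 .$$
It follows that $2\theta|\tilde Y|^2/T\xrightarrow p1$. Also $\max_t\theta\tilde y_t^2/T\xrightarrow p0$, since $\mathrm E(\tilde y_t-\varrho^t\tilde y_0)^4\le C/\theta^2$. The martingale central limit theorem gives $\xi\xrightarrow dN(0,1)$.

Multiplying the last display by $\theta/2$ gives $x^2=c/2+x\xi+O_p(1)$. Thus $x=\sqrt{c/2}+\xi/2+o_p(1)$, and $t_T=-\sqrt{c/2}+\xi/2+o_p(1)$.

*Part 3.* The normal equations give
$$\sqrt T(\hat\delta-\delta^\star)=(X'X/T)^{-1}\big(X'\varepsilon/\sqrt T-\sqrt T(\hat\rho-\rho^\star)\hat b\big).$$
By (A17), the last term in brackets has norm $O_p(\sqrt{p\bar\theta}+p^{3/2}\bar\theta)=o_p(1)$. Part 1 and $\sqrt T|\delta^\star-a|\to0$ give the first claim. The second follows from (A16) and $\max_j|X_j'M_0Y|=O_p(T)$.

*Part 4.* The first claim follows from (A16) and $Q=O_p(T^{2/5})$. By Lemma 3, uniformly in $A\supsetneq A_0$,
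$$|P_A\varepsilon|^2\le(\tfrac34+o_p(1))|A\setminus A_0|L .$$
The first difference equals $|(P_A-P_0)(\varepsilon+\rho^\star Y+\varepsilon^\dagger)|^2$, and $|\rho^\star P_AY|=o_p(\sqrt{|A|})$ by (A15). The second difference is at most $|P_{A^+}(\varepsilon+\varepsilon^\dagger)|^2$. By (A15) again,
$$|P_{A^+}\varepsilon|^2=|P_A\varepsilon|^2+\frac{(Y'\varepsilon-Y'P_A\varepsilon)^2}{|M_AY|^2}\le(1+o_p(1))|P_A\varepsilon|^2+O_p(1),$$
uniformly in $A$. ∎

**Proof of Theorem 2.** It suffices to treat arbitrary sequences of roots, and we pass to subsequences freely.

*Step 1: distant alternatives.* Let $c>T^{2/5}$. The RSS of a fit with $\rho=0$ exceeds that of OLS by $|F|^2$, where $F=-\hat\rho Y+Xd$ for some $d$. By (A3) and Lemma 2, $|\hat\rho|\le C(\sqrt\theta+\theta\sqrt p)\|F\|_T$ w.p.a.1. Lemma 1 then gives
$$|F|^2\ge\min(c,T/p)/C\ge T^{2/5}/C .$$
The RSS of OLS is at most $|\varepsilon|^2\le2T$ w.p.a.1, and $(p+1)L=o(T^{2/5})$. So the fit at $\lambda=0$ has a smaller BIC than every fit with $\rho=0$. Both stated power functions tend to one, as required. From now on $c\le T^{2/5}$.

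*Step 2: lower bounds on the criterion.* Put $\Delta_\lambda=\mathrm{RSS}_\lambda-\mathrm{RSS}(A_0)$ and
$$\mathcal B(\lambda)=T\log\frac{\mathrm{RSS}_\lambda}{\mathrm{RSS}(A_0)}+(\mathrm{df}_\lambda-|A_0|)L .$$
The first term is $\Delta_\lambda+o_p(1)$, uniformly over fits with $|\Delta_\lambda|\le T^{.45}$.

Write $\hat\lambda=\lambda_{\rm BIC}$, with residual $\hat\varepsilon$ and active lag set $A$. Since $\mathcal B(\hat\lambda)\le\mathcal B(0)\le(p+1)L$ and $\Delta_{\hat\lambda}\ge-Q-.8pL$, we have $|\Delta_{\hat\lambda}|\le T^{.45}$ w.p.a.1. By (A15), the Gram matrix of $X$ stays well conditioned after $Y$ is partialled out. Omitting a lag in $A_0$ therefore raises the RSS by at least $T/C$. So $A\supseteq A_0$ w.p.a.1.

Let $d=|A\setminus A_0|$. If $\hat\rho_{\hat\lambda}\ne0$, the KKT conditions give $|Y'\hat\varepsilon|=\hat\lambda w$. Then $\mathrm{RSS}_{\hat\lambda}\ge\mathrm{RSS}(A^+)+\hat\lambda^2w^2/|Y|^2$. Lemma 4 yields
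$$\mathcal B(\hat\lambda)\ge.2dL-o_p(1)+\begin{cases}0&\text{if }\hat\rho_{\hat\lambda}=0,\\L-Q+\hat\lambda^2w^2/|Y|^2&\text{if }\hat\rho_{\hat\lambda}\ne0.\end{cases}\tag{A18}$$

*Step 3: two points on the path.* For $\lambda\le T^{1/4}$, minimise (1) using only the lags in $A_0$, with $\rho$ either zero or free. Call the level coefficient $\tilde\rho$ and the residual $\tilde\varepsilon$. The KKT conditions give
$$|P_0\tilde\varepsilon|=O_p(\lambda/\sqrt T),\qquad\tilde\varepsilon=M_0(D-\tilde\rho Y)+P_0\tilde\varepsilon .$$
If $\tilde\rho=O_p(\bar\theta)$, Lemmas 3 and 4 imply
$$\max_{j\notin A_0}|\hat\delta_jX_j'\tilde\varepsilon|\le\mu+o_p(\sqrt L).\tag{A19}$$

(a) Let $c=O(L)$. Take $\lambda_1=T^{1/4}$ and $\tilde\rho=0$. Then $|\hat\rho Y'\tilde\varepsilon|\le\tilde Q^{1/2}(Q^{1/2}+o_p(1))$, so $|Y'\tilde\varepsilon|/w=O_p(L^2)$ for either weight. Together with (A19), this verifies all KKT conditions of (1) w.p.a.1. Hence
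$$\mathcal B(\hat\lambda)\le\mathcal B(\lambda_1)\le o_p(1).\tag{A20}$$

(b) Let $c\ge L$. Fix $\epsilon>0$, take $\lambda_2=\mu+\epsilon\sqrt L$ and leave $\rho$ free. The shrinkage cost is
$$\Omega:=|\tilde\varepsilon|^2-\mathrm{RSS}(A_0^+)=|P_0\tilde\varepsilon|^2+(Y'M_0\tilde\varepsilon)^2/|M_0Y|^2 .$$
Here $|Y'M_0\tilde\varepsilon|\le\lambda_2w+O_p(\lambda_2)$ and $|M_0Y|^2=|Y|^2(1+O_p(\theta))$. By Lemma 4, $\tilde Q/c\xrightarrow p1/2$ and $J_\alpha=O_p(1/c)$. Therefore
$$\Omega\le\lambda_2^2/\tilde Q+o_p(1)\ \text{ for AL},\qquad\Omega=o_p(1)\ \text{ for ALIE}.$$
In both cases $|\tilde\rho|\le(\sqrt Q+\sqrt\Omega)/|M_0Y|=O_p(\theta)$. By (A19), this fit solves (1) w.p.a.1. Hence
$$\mathcal B(\hat\lambda)\le\mathcal B(\lambda_2)\le L-Q+\Omega+o_p(1).\tag{A21}$$

*Step 4: selection requires a large $Q$.* Let $c=O(L)$ and work on the event $\{\hat\rho_{\hat\lambda}\ne0\}$. By (A18) and (A20),
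$$Q\ge L+.2dL+\hat\lambda^2w^2/|Y|^2-o_p(1).\tag{A22}$$
In particular $Q\ge L-o_p(1)$, which is all we need for ALIE. Also $d=O_p(1)$.

For AL, we show that
$$\hat\lambda\ge\mu-o_p(\sqrt L).\tag{A23}$$
This is trivial if $\log p<L^{1/4}$, so assume the contrary. By (A20), $\Delta_{\hat\lambda}\le0$ w.p.a.1. So $\hat\varepsilon$ and $M_0D$ both lie within squared distance $Q+.8dL=O_p(L)$ of $M_{A^+}D$. Consequently,
$$\sum_j\big(X_j'(\hat\varepsilon-M_0D)\big)^2/T=O_p(L).$$
At most $O_p(L^{3/2})$ of these terms exceed $L^{-1/2}$. Among the $L^2/2$ indices in part 3 of Lemma 3, we can therefore find w.p.a.1 an index $j$ with $X_j'\hat\varepsilon/\sqrt T=N_j+o_p(1)$. Its KKT condition gives
$$\hat\lambda\ge|\hat\delta_jX_j'\hat\varepsilon|\ge V_jN_j-o_p(\sqrt L),$$
which proves (A23).

The map $x\mapsto x-\lambda^2/x$ has slope at least one on $(0,\infty)$. It takes the value $L$ at $h(\lambda)=(L+\sqrt{L^2+4\lambda^2})/2$. The function $h$ is increasing and 1-Lipschitz, with $h(\mu)=h_T$. For AL, $w^2/|Y|^2=1/\tilde Q$, and $\tilde Q=Q+o_p(1)$ by Lemma 4. So (A22) and (A23) give $Q\ge h_T-o_p(\sqrt L)$.

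*Step 5: exclusion requires a small $Q$.* Let $c\ge L$. On the event $\{\hat\rho_{\hat\lambda}=0\}$, (A18) and (A21) give $Q\le L+\Omega+o_p(1)$. If $c/L\to\infty$, this has vanishing probability for both weights. If $c=O(L)$, it gives $Q\le L+o_p(1)$ for ALIE and $Q\le h_T+\epsilon\sqrt L+o_p(1)$ for AL.

*Step 6: the power functions.* Let $h^*=L$ for ALIE and $h^*=h_T$ for AL. If $c\le L$, then Step 4 and part 2 of Lemma 4 show that the selection probability tends to zero. If $c/L\to\infty$, it tends to one by Step 5. The stated power functions have the same limits.

In the remaining case $L\le c=O(L)$, Steps 4 and 5 both apply. Since $\epsilon$ is arbitrary and $\sqrt Q-\sqrt{c/2}\xrightarrow dN(0,1/4)$,
$$\mathrm P(\hat\rho_{\hat\lambda}\ne0)=\mathrm P\big(\sqrt Q>\sqrt{h^*}\big)+o(1)=\Phi\big(\sqrt{2c}-2\sqrt{h^*}\big)+o(1).$$
For the exhaustive search, Step 1 is unchanged and (A18) holds without the shrinkage term. The OLS fits on $A_0$ and $A_0^+$ give (A20) and (A21) with $\Omega=0$. Hence $h^*=L$. This proves parts 1 and 2.

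*Step 7: the lag set.* It remains to show that $d=0$ w.p.a.1. If $y_{t-1}$ is excluded, we may assume $c=O(L)$. Then (A18) and (A20) give $.2dL\le o_p(1)$. If it is selected, we may assume $c\ge L$. Then (A18) and (A21) give
$$.2dL\le\Omega-\hat\lambda^2w^2/|Y|^2+o_p(1).$$
For ALIE, and for AL with $c/L\to\infty$, we have $\Omega=o_p(L)$. For AL with $c=O(L)$, the right-hand side is at most $(\lambda_2^2-\hat\lambda^2)/\tilde Q+o_p(1)$, which is at most $O_p(\sqrt L)$ by (A23). In every case $d=0$ w.p.a.1. ∎
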